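# Allowing for Defiers When There Are None: An Oracle Property for Mixture of Experts Estimators of Complier Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Grolleau, Beji, Porcher and Petit estimate the Complier Average Causal Effect (CACE) with a mixture of experts whose softmax gate includes a stratum of defiers. We ask what this precaution costs when no defiers exist. The true gate then lies at infinity in the parameter space, and one expects the non-normal limit of a boundary problem. We prove that the first-order cost is zero. If the covariates are bounded and a continuous one predicts compliance, the unpenalized maximum likelihood estimator is within $o_P(n^{-1/2})$ of the estimator that knows monotonicity holds. The cause is overfitting: the likelihood spends the defier stratum on noise at the edge of the covariate space. For covariates spread over an arbitrary convex body, we show that the resulting log-likelihood gain is, to first order, the logarithm of the number of participants who fall outside the convex hull of their predecessors. This gain is also the sharp threshold below which real defiers are overlooked, and just below it the error typically exceeds the $n^{-1/2}$ scale. Bounding the slopes of the gate destroys the oracle property.

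## 1. Introduction

In a randomized trial with non-compliance, the CACE is the mean effect among participants who take whichever treatment they are assigned. Its classical analysis assumes monotonicity, meaning that nobody systematically does the opposite of their assignment (Angrist et al., 1996). Grolleau et al. (2024) avoid this assumption by fitting a softmax gate over all four principal strata. They propose an estimator $\widehat\Delta_{PI}$ that allows for defiers and a companion $\widehat\Delta_{PI,MO}$ that excludes them.

An analyst who is unsure about monotonicity will use $\widehat\Delta_{PI}$, often in trials where monotonicity is in fact true. The M-estimation theory in that paper does not cover this case. The defier intercept is $-\infty$, the defier slopes are not identified, and the fitted share of defiers can only err upward. Yet the authors' well-specified simulations without defiers show no loss of precision. At $n=10{,}000$, the standard errors of $\widehat\Delta_{PI}$ are 1.57% and 1.34%, against 1.62% and 1.35% for $\widehat\Delta_{PI,MO}$.

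This paper determines the price of the superfluous stratum for bounded covariates. We obtain four results.

1. **An oracle property.** Under monotonicity, $\widehat\Delta_{PI}-\widehat\Delta_{PI,MO}=o_P(n^{-1/2})$, with no penalty, prior or pretest. The covariates may be partly discrete.
2. **A geometric law for the overfit.** On any convex body, the log-likelihood ratio for defiers equals $\log H_n+O_P(\log\log H_n)$, where $H_n$ counts the convex hull records among the covariates.
3. **A sharp threshold.** Real defiers are overlooked if their likelihood signal is below $\log H_n$, and recovered if it is above. The constant is exactly one.
4. **A converse.** Under a mild heterogeneity condition, every fixed bound on the defier slopes destroys the oracle property.

Section 2 reviews earlier work and Section 3 describes the model. Section 4 states the results, Section 5 specializes them to smooth and polyhedral designs, and Section 6 discusses their scope. Proofs are in the appendices.

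## 2. Related Work

Multinomial models for principal strata are standard. Ding and Lu (2017) accommodate defiers through a fixed sensitivity parameter. Feller et al. (2016) show that likelihood estimators of principal effects behave poorly when outcome components are weakly separated. Zhu (2021) studies how many defiers an instrumental variable analysis can tolerate. None of these works treats an estimated stratum that is empty.

Estimators at a boundary generally have non-normal limits (Self and Liang, 1987). When unidentified parameters are confined to a compact set, likelihood ratios are typically tight (Liu and Shao, 2003; see Tuvaandorj, 2026, for the bootstrap). Compactness is also assumed in recent rate theory for softmax mixtures of experts (Nguyen et al., 2023; Yan et al., 2025), whose best rates are $\sqrt{\log n/n}$. Corollary 10 shows that this assumption changes the answer to our question.

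The closest work concerns unbounded parameters. Hartigan (1985) showed that the likelihood ratio for a normal mixture diverges, and we reuse his argument. Bickel and Chernoff (1993) and Liu and Shao (2004) found its $\log\log n$ order, which arises from a component escaping to infinity. Hall and Stewart (2005) and Azaïs et al. (2006) analyzed the resulting loss of power, and their results are the univariate precedent for our threshold. For neural networks, Fukumizu (2003) proved divergence, with a $\log n$ lower bound given two redundant units, and Hagiwara and Fukumizu (2008) related overfitting to large weights. To our knowledge, this literature contains neither the oracle property below nor a sharp constant for general multivariate convex designs.

Oracle properties usually come from penalties (Fan and Li, 2001), and superfluous mixture components can be emptied by priors (Rousseau and Mengersen, 2011). Leeb and Pötscher (2008) showed that such gains are paid for nearby, as with Hodges' estimator. Our geometric tools are Macbeath regions and cap coverings (Ewald et al., 1970; Bárány and Larman, 1988). The link between the union of small sets and normalized empirical processes goes back to Alexander (1987). Our lower bound uses the truncated second moment method (Ingster and Suslina, 2003).

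## 3. Setup

### 3.1 The probability model

We observe $n$ independent copies of covariates $X$ and of binary assignment $Z$, treatment $T$ and outcome $Y$. Compliers, always-takers, never-takers and defiers take $T=Z$, $1$, $0$ and $1-Z$ respectively. The stratum is independent of $Z$ given $X$, with conditional probabilities

$$(\rho_c,\rho_a,\rho_n,\rho_d)=\frac{(1,A,N,F)}{1+A+N+F},\qquad A=e^{\alpha^T\tilde x},\quad N=e^{\nu^T\tilde x},\quad F=e^{\gamma^T\tilde x},$$

where $\tilde x=(1,x)$. Write $\theta=(\alpha,\nu)$, with true value $\theta_0$. Monotonicity is the limit $F\equiv0$.

**Assumption 1 (Bounded design).** $X=(U,V)$, where $U\in\mathbb R^d$, $d\ge1$, is bounded and has a bounded density. The component $V$ takes finitely many values and may be absent. The matrix $\mathbb E\tilde X\tilde X^T$ is nonsingular, and $\eta(X)=\mathbb E(Z\mid X)$ is bounded away from 0 and 1.

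**Assumption 2 (A relevant continuous covariate).** At least one of $\alpha_0,\nu_0$ has a nonzero coefficient on $U$.

Some such condition is needed, since the share of defiers is not identified when $A$ and $N$ are constant.

Let $Q_{kzt}(x)$ be the mean outcome in stratum $k$ given $X=x$, $Z=z$, $T=t$. In the causal model of Grolleau et al. (2024), the CACE is

$$\Delta=\frac{\mathbb E[\delta(X)\rho_c(X)]}{\mathbb E[\rho_c(X)]},\qquad \delta=Q_{c11}-Q_{c00},$$

and the outcome means in the two cells with $T=Z$ are

$$\frac{Q_{c11}+A\,Q_{a11}}{1+A}\qquad\text{and}\qquad\frac{Q_{c00}+N\,Q_{n00}}{1+N}.\tag{1}$$

**Assumption 3 (Regular experts).** The four experts in (1) are logistic regressions on $\tilde x$. Their parameter $\zeta$ ranges over a compact set with the true value $\zeta_0$ in its interior. With $\theta=\theta_0$, model (1) identifies $\zeta_0$ and has nonsingular Fisher information there.

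This is the usual regularity needed for $\widehat\Delta_{PI,MO}$ itself to be asymptotically normal.

We write $P_{\tau,b}$ for the law with $\theta=\theta_0$ and $F(x)=\tau e^{b^Tu}$, and $\Delta_{\tau,b}$ for its CACE. The experts and the law of $(X,Z)$ are held fixed. The case $\tau=0$ is denoted by $P_0$ and $\Delta_0$.

### 3.2 The two estimators

Step 1 maximizes the log-likelihood $\ell$ of $T$ given $(X,Z)$. The supremum need not be attained, so we let $(\hat\theta,\hat\gamma)$ be any measurable choice within $1/n$ of it. No constraint is placed on these parameters.

Step 2 maximizes the likelihood of (1) over $\zeta$, with $\theta=\hat\theta$. Then

$$\widehat\Delta_{PI}=\frac{\sum_i\hat\delta(X_i)\hat\rho_c(X_i)}{\sum_i\hat\rho_c(X_i)}.$$

The estimator $\widehat\Delta_{PI,MO}$ is built in the same way from the maximizer $\tilde\theta$ of $\ell$ under $F\equiv0$. We also use

$$\Lambda_n=\sup\ell-\sup_{F\equiv0}\ell,\qquad \hat m=\sum_i\hat\rho_d(X_i),$$

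the log-likelihood ratio for defiers and the fitted number of defiers.

### 3.3 Notations

Let $D=\mathbf 1\{T\ne Z\}$ and $\lambda_\theta=1/(1+A+N)$. Without defiers, $\mathbb E(D\mid X=x,Z=z)$ equals $r_\theta(x,z)$, where $r_\theta(x,0)=\lambda_\theta A$ and $r_\theta(x,1)=\lambda_\theta N$. A subscript 0 denotes evaluation at $\theta_0$, and $\dot r$ is the gradient of $r_\theta$ there. Put

$$\langle f,f'\rangle=\mathbb E\frac{ff'}{r_0(1-r_0)},\qquad \sigma_b=(1-r_0)\lambda_0e^{b^Tu},\qquad I_b=\min_h\|\sigma_b-h^T\dot r\|^2.$$

The norm $\|\cdot\|$ is equivalent to the $L^2$ norm. The number $I_b$ is the step 1 efficient information for $\tau$ at 0. It is positive by Lemma 12.

## 4. Inference

### 4.1 The oracle property

**Theorem 4.** *Under Assumptions 1–3 and $P_0$, we have $\Lambda_n\to\infty$ in probability, $\hat m=o_P(\sqrt n)$, and*

$$\widehat\Delta_{PI}-\widehat\Delta_{PI,MO}=O_P\Big(\frac{1+\hat m}{n}\Big)=o_P(n^{-1/2}).$$

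*In particular, $\sqrt n(\widehat\Delta_{PI}-\Delta_0)$ and $\sqrt n(\widehat\Delta_{PI,MO}-\Delta_0)$ have the same centered normal limit.*

The mechanism is a competition between two uses of a single stratum. A defier gate with moderate slopes gains $O_P(1)$ in log-likelihood and can disturb the CACE at order $n^{-1/2}$. A steep gate concentrates on a thin region at the edge of the design, where it barely affects the CACE. There are many nearly independent such regions, so the best of them gains an unbounded amount, and the maximizer is steep.

### 4.2 The size of the overfit

**Assumption 5 (Convex design).** $X=U$ is supported on a convex body $K\subset\mathbb R^d$, on which its density is bounded above and away from zero.

**Definition 6 (Convex records).** Let

$$H_n=\#\{i\le n:X_i\notin\operatorname{conv}(X_1,\dots,X_{i-1})\}.$$

For $x$ in the interior of $K$, let $B_x=(K-x)\cap(x-K)$ and let $\omega(x)$ be its volume. Put

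$$R(t)=\int_K\min\{t,1/\omega(x)\}\,dx,\qquad L_n=\log R(n).$$

For every convex body, $L_n\to\infty$ and $L_n\le\log n+O(1)$.

**Theorem 7.** *Under Assumptions 1, 2, 5 and $P_0$, we have $\log H_n=L_n+O_P(1)$, and there is a constant $C$ such that*

$$P_0\big(|\Lambda_n-L_n|\le C\log L_n\big)\to1.$$

Within the softmax model, this gives a test of monotonicity that requires no knowledge of $K$. Rejecting when $\Lambda_n>\log H_n+\sqrt{\log H_n}$ has type I error tending to zero.

### 4.3 The price when a few defiers exist

We first record the bias caused by ignoring defiers.

**Lemma 8.** *Suppose that Assumptions 1–3 and 5 hold, $n\tau_n^2\to\infty$ and $n\tau_n^2=O(\log n)$. There is a real analytic function $\beta$ such that, under $P_{\tau_n,b}$,*

$$\widehat\Delta_{PI,MO}-\Delta_{\tau_n,b}=\tau_n\{\beta(b)+o_P(1)\}.$$

*If $\eta$ is constant and $\delta$ is not, then $\beta(b)\ne0$ for almost every $b$.*

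**Theorem 9.** *Suppose that Assumptions 1–3 and 5 hold. Fix $b$ and $\kappa>0$, and let*

$$\tau_n=\sqrt{\frac{2\kappa L_n}{nI_b}}.$$

*Under $P_{\tau_n,b}$, we have $\Lambda_n/\log H_n\to\max(1,\kappa)$ in probability. Moreover:*

*(i) If $\kappa<1$, then $\hat m=o_P(\sqrt n)$ and $\widehat\Delta_{PI}-\widehat\Delta_{PI,MO}=o_P(n^{-1/2})$. Hence*

$$\widehat\Delta_{PI}-\Delta_{\tau_n,b}=\tau_n\{\beta(b)+o_P(1)\}.$$

*(ii) If $\kappa>1$, then $\hat m/\{n\,\mathbb E\rho_d(X)\}\to1$ in probability, and $\widehat\Delta_{PI}-\Delta_{\tau_n,b}=o_P(\tau_n)$.*

The four-strata model is correctly specified along these sequences. Even so, in case (i) with $\beta(b)\neq0$, any interval that contains $\widehat\Delta_{PI}$ and has length $O_P(n^{-1/2})$ has coverage tending to zero.

### 4.4 Bounded slopes

Let $\gamma_U$ be the coefficients of $\gamma$ on $U$. Let $\widehat\Delta^{(M)}$ be defined like $\widehat\Delta_{PI}$, under the constraint $|\gamma_U|\le M$.

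**Corollary 10.** *Suppose that Assumptions 1–3 and 5 hold, $\eta$ is constant and $\delta$ is not. For every $M>0$, the difference $\sqrt n(\widehat\Delta^{(M)}-\widehat\Delta_{PI,MO})$ does not tend to zero in probability under $P_0$.*

## 5. Particular Cases Where the Design Is Polyhedral or Smooth

**Corollary 11.** *Suppose that Assumptions 1–3 and 5 hold, and that the law is $P_0$.*

*(i) If $K$ is a polytope, then $\Lambda_n=d\log\log n+O_P(\log\log\log n)$.*

*(ii) If $d\ge2$ and $K$ has a $C^2$ boundary of positive curvature, then*

$$\Lambda_n=\frac{d-1}{d+1}\log n+O_P(\log\log n).$$

*In this case there are constants $c,C>0$ such that $c\log n\le\hat m\le(\log n)^C$ with probability tending to one, and*

$$\widehat\Delta_{PI}-\widehat\Delta_{PI,MO}=O_P\{(\log n)^C/n\}.$$

Thus, on a ball, the fit invents only polylogarithmically many defiers, and it overlooks real shares of order $\sqrt{\log n/n}$. On a cube, the threshold has order $\sqrt{\log\log n/n}$.

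## 6. Discussion

Unrestricted maximum likelihood performs an implicit pretest of monotonicity, with a critical value set by the shape of the covariate space. This produces both the oracle property and its cost. It also means that a large likelihood ratio in favor of defiers is to be expected when there are none, so a fixed chi-square quantile is not a valid critical value.

The results have three limits. They concern global maximizers, whereas a single EM run may stop at a local maximum. They assume bounded covariates, so they do not cover the log-normal simulations that motivated the question. They are also asymptotic, and convergence may be slow on polytopes. Extending them to unbounded covariates, and to the variants that fit an outcome expert for defiers, remains open.

## Appendix A. Conventions

In the appendices the law is $P_{\tau_n,b}$ with $S_n:=n\tau_n^2=O(\log n)$, which includes $P_0$. We take $n$ large and write $L=L_n$. Positive constants $c,C$ do not depend on $n$, and "whp" means with probability tending to one. The true conditional mean of $D$ is $r^*=r_0+\tau_n\sigma_b+O(\tau_n^2)$.

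We describe the defier gate by $g=F/(1+F)=\operatorname{expit}(\gamma^T\tilde x)$. These functions, together with 0, form a VC-subgraph class $\mathcal G$. The defier probability is

$$w_{\theta,g}=\frac{\lambda_\theta g}{1-g+\lambda_\theta g}\in[\lambda_\theta g,\ g].$$

The model mean of $D$ is $r_0+f_{\theta,g}$, where

$$f_{\theta,g}=r_\theta-r_0+(1-r_\theta)w_{\theta,g}.$$

Let $\xi=(D-r_0)/\{r_0(1-r_0)\}$, so that $1\le|\xi|\le C$. Unindexed sums run over the sample. Normalizing by $\ell(\theta_0,0)=0$, we have

$$\ell(\theta,g)=\sum\log(1+f_{\theta,g}\xi)\le\sum(f_{\theta,g}\xi-cf_{\theta,g}^2).\tag{2}$$

The gain from a gate is

$$W_\theta(g)=\ell(\theta,g)-\ell(\theta,0)=\sum\log\frac{1-g+\lambda_\theta gD/r_\theta}{1-g+\lambda_\theta g}.$$

We also use $W^*(g)=\sum\log(1+y_g)$, where $y_g=w_{\theta_0,g}(D/r^*-1)$ has conditional mean zero. Put $m(g)=\sum g(X_i)$. Differentiating each summand shows that, for $\theta,\theta'$ within distance 1 of $\theta_0$,

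$$|W_\theta(g)-W_{\theta'}(g)|\le C|\theta-\theta'|\,m(g),\qquad|W_{\theta_0}(g)-W^*(g)|\le C\tau_n\,m(g).\tag{3}$$

Set $\Gamma(g)=2+\min(|\gamma_U|,n)$ and $\Gamma(0)=2$. An *$s$-cover* of $\mathcal H\subset\mathcal G$ is a family of nonrandom functions $0\le G_j\le1$ with $n\|G_j\|^2\le Cs$, such that every $g\in\mathcal H$ lies below some $G_j$.

## Appendix B. Identifiability Results

**Lemma 12.** *Under Assumptions 1 and 2, the following hold.*

*(i) There is $\epsilon_0>0$ such that $\|f_{\theta,g}\|\le\epsilon_0$ implies $|\theta-\theta_0|+\|g\|\le C\|f_{\theta,g}\|$.*

*(ii) If $t_k\downarrow0$ and $f_{\theta_k,g_k}/t_k\to\sigma_b$ in norm, then $(\theta_k-\theta_0)/t_k\to0$ and $w_{\theta_k,g_k}/t_k\to\lambda_0e^{b^Tu}$ in norm.*

*(iii) The matrix $I=\langle\dot r,\dot r^T\rangle$ is nonsingular, and $I_b>0$.*

*Proof.* By symmetry, assume that $A_0$ depends on $u$. The model mean $r$ of $D$ satisfies

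$$\frac{r(x,0)}{1-r(x,0)-r(x,1)}=\frac{A+F}{1-F},\qquad\frac{r(x,1)}{1-r(x,0)-r(x,1)}=\frac{N+F}{1-F}\tag{4}$$

whenever $F\ne1$. We use two facts, at each level of $V$.

(a) If functions $c_ke^{b_k^Tu}$ with $c_k\ge0$ are bounded at almost every point, then a subsequence converges almost surely to a function of the same form. This is clear if infinitely many vanish, or if $(\log c_k,b_k)$ has a bounded subsequence. Otherwise, normalize these vectors and pass to a limit direction. Off a hyperplane the functions then tend to 0 or $\infty$, and boundedness leaves only 0.

(b) If $\Phi$ is a finite linear combination of exponentials in $u$ and $h^T\dot r+(1-r_0)\lambda_0\Phi=0$ almost surely, then $\Phi=0$ and $h=0$. The left side is the derivative of $r$ when $(\theta,F)$ moves from $(\theta_0,0)$ in the direction $(h,\Phi)$. Differentiating (4) gives

$$\Phi(1+1/A_0)=-h_\alpha^T\tilde x,\qquad\Phi(1+1/N_0)=-h_\nu^T\tilde x.$$

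An exponential sum that is affine on a set of positive measure is constant. But if $\Phi\ne0$, the first product has distinct highest and lowest exponents in a generic linear ordering. Hence $\Phi=0$ at every level, and $h=0$.

Fact (b) proves (iii).

Suppose now that $\|f_{\theta_k,g_k}\|\to0$, and pass to an almost surely convergent subsequence. By (4), almost surely $F_k<1$ eventually and $A_k+F_k+A_0F_k\to A_0$. Fact (a) gives limits with $A_*+F_*+A_0F_*=A_0$. If $F_*\ne0$, the left side contains two distinct exponentials with positive coefficients, which is impossible. Therefore $F_k\to0$, $A_k\to A_0$ and $N_k\to N_0$. It follows that $\theta_k\to\theta_0$ and $\|g_k\|\to0$.

Next suppose that $|\theta_k-\theta_0|+\|g_k\|=O(t_k)$ with $t_k\to0$, and that $f_{\theta_k,g_k}/t_k\to\iota\sigma_b$ with $\iota\in\{0,1\}$. Along a subsequence, $(\theta_k-\theta_0)/t_k\to h$, and $w_{\theta_k,g_k}/t_k$ converges in norm and almost surely. By (a), its limit is $\lambda_0F_*$, where $F_*=\lim F_k/t_k$ is an exponential or zero at each level. Fact (b), with $\Phi=F_*-\iota e^{b^Tu}$, gives $h=0$ and $F_*=\iota e^{b^Tu}$.

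If (i) failed, the case $\iota=0$ with $t_k=|\theta_k-\theta_0|+\|g_k\|$ would give a contradiction. Part (i) and the case $\iota=1$ then give (ii). ∎

## Appendix C. Covering the Defier Gates

**Lemma 13.** *Under Assumption 1,*

$$\mathbb Eg\le C\{\|g\|\,\Gamma(g)^{-1/2}+\|g\|^2\}.$$

*For $s\ge1$, the class $\{g:n\|g\|^2\le s,\ \Gamma(g)\le\Gamma\}$ has an $s$-cover of size at most $C\Gamma^d$.*

*Proof.* The first claim is clear if $|\gamma_U|\le1$. Otherwise $\gamma^T\tilde X$ has density at most $C/|\gamma_U|$. Splitting at $g=t\le1/2$ gives $\mathbb Eg\le Ct/\Gamma(g)+C\|g\|^2/t$. Take $t=\min\{1/2,\Gamma(g)^{1/2}\|g\|\}$.

For the second claim, suppose first that $|\gamma_U|>n$, and let $g'$ have coefficient $n\gamma/|\gamma_U|$. Then $g\le2g'$, and the density bound gives $\mathbb Eg'^2\le4\mathbb Eg^2+C/n$. So we may assume that $|\gamma_U|\le\Gamma$.

Round $\gamma_U$ to an integer vector $k$. At each level $v$, the gate is within a constant factor of $\operatorname{expit}(k^Tu+a_v)$ for some $a_v$. For each $k$ and $v$, take the supremum of the values $a_v$ that occur. By monotone convergence, a constant multiple of the resulting function, truncated at 1, has squared norm at most $Cs/n$. ∎

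For the rest of this appendix, Assumption 5 holds, and $|\cdot|$ applied to a set denotes volume. Let $\|\cdot\|_x$ be the norm with unit ball $B_x$. A *height* is an affine function $h$ with $\min_Kh=0$, and its *cap* is $K_h=K\cap\{h\le1\}$.

We use one result of Bárány and Larman (1988; see also Bárány, 2008): every interior point $x$ lies in a cap of volume at most $C\omega(x)$. We also need four standard facts, whose short proofs we recall.

**(G1)** For $a\ge1$, $|K\cap\{h\le a\}|\le a^d|K_h|$. To see this, contract by $1/a$ toward a zero of $h$ in $K$.

**(G2)** If $\|x'-x\|_x\le\frac12$, then $\frac12B_x\subset B_{x'}\subset\frac32B_x$. The first inclusion is the triangle inequality. For the second, let $y\in B_{x'}$ and write $x\pm\frac23y=\frac23(x'\pm y)+\frac13\{x-2(x'-x)\}\in K$.

**(G3)** If an origin-symmetric convex body $B$ lies in a convex body $\Omega$, then $\Omega\subset C(|\Omega|/|B|)B$. By John's theorem, we may assume that $B$ lies between the balls of radii 1 and $\sqrt d$. For $y\in\Omega$, the body $\Omega$ then contains a cone of volume $c|y|$.

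**(G4)** Say that $x$ and $h$ *match* if $\omega(x)\asymp|K_h|$ and $\|y-x\|_x\le C\{1+h(y)\}$ on $K$. Every height matches some point, and every interior point matches some height.

To prove (G4), note that $x\in K_h$ implies $x+B_x\subset K\cap\{h\le2\}$, so $\omega(x)\le2^d|K_h|$. Given $h$, take the centroid $x$ of $K_h$. The classical inclusion $x-K_h\subset d(K_h-x)$ gives $K_h\subset x+dB_x$. Given $x$, take the Bárány–Larman cap, for which (G1) and (G3) give $K_h\subset x+CB_x$. In both cases, contracting toward a zero of $h$ extends the bound from $K_h$ to $K$.

Fix a maximal family of interior points $x_j$ such that the sets $x_j+\frac18B_{x_j}$ are disjoint, and abbreviate $B_j=B_{x_j}$ and $\omega_j=\omega(x_j)$. If $x+\frac18B_x$ meets $x_j+\frac18B_j$, then (G2) gives $B_x\subset3B_j$, and so $x\in x_j+\frac12B_j$. These larger sets therefore cover the interior of $K$. In particular, the family is infinite, and every height matches some $x_j$. For a sufficiently small fixed $c$, define

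$$\phi_j(y)=\omega_j^{-1/2}\exp(-c\|y-x_j\|_{x_j}),\qquad\text{so that}\quad\int\phi_j^2\le C,\quad\int\phi_j\le C\sqrt{\omega_j}.$$

**Lemma 14.** *(i) For large $t$, $\#\{j:\omega_j\ge1/t\}\asymp R(t)$. In particular, $R(t)\to\infty$.*

*(ii) For $s\ge1$, the functions $G_j=\min\{1,C\sqrt{s/n}\,\phi_j\}$ with $\omega_j\ge c/n$ form an $s$-cover of $\{g:n\|g\|^2\le s\}$. Its size is at most $CR(n)$.*

*(iii) For each $j$, at most $L^C$ indices $k$ satisfy $\int\phi_j\phi_k>L^{-2}$.*

*Proof.* (i) By (G2), each of the disjoint sets $x_j+\frac18B_j$ with $\omega_j\ge1/t$ contributes at least $c$ to $R(t)$.

Conversely, we claim that every interior $y$ lies in some $x_j+CB_j$ with $\omega_j\ge1/t$ and $\min\{t,1/\omega(y)\}\le C/\omega_j$. If $\omega(y)\ge2^d/t$, this follows from the covering and (G2). Otherwise, enlarge the Bárány–Larman cap of $y$ until its volume is a large constant times $1/t$, and take a matching $x_j$. Integrating over $y$ proves (i).

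(ii) Write $\gamma^T\tilde x=a-h_0(x)$ with $h_0$ a height. Set $(\epsilon,h)=(e^a,h_0)$ if $a\le0$, and $(\epsilon,h)=(1,h_0/(1+a))$ otherwise. In both cases $g\ge c\epsilon$ on $K_h$, and

$$g\le\epsilon\,e^{1-h}\ \text{ on }K,\qquad\epsilon^2|K_h|\le C\|g\|^2.\tag{5}$$

If $|K_h|<1/n$, scale $h$ down until $|K_h|=1/n$. This preserves the first bound, and $\epsilon^2|K_h|\le Cs/n$ still holds. A matching $x_j$ now gives $g\le G_j$ and $\omega_j\ge c/n$.

(iii) Let $\Omega=(x_j+LB_j)\cap(x_k+LB_k)$. By Cauchy–Schwarz, the integral outside $\Omega$ is $O(e^{-cL})$. So $\int\phi_j\phi_k>L^{-2}$ forces $|\Omega|\ge\frac12L^{-2}\sqrt{\omega_j\omega_k}$. Since $\Omega-\Omega\subset2L(B_j\cap B_k)$, we obtain

$$\min(\omega_j,\omega_k)\ge|B_j\cap B_k|\ge L^{-C}\sqrt{\omega_j\omega_k}.$$

Thus $\omega_j$ and $\omega_k$ are within a factor $L^C$ of each other, and $B_k\subset L^CB_j$ by (G3). The disjoint sets $x_k+\frac18B_k$ therefore lie in $x_j+L^CB_j$, and each has volume at least $L^{-C}\omega_j$. Comparing volumes proves the claim. ∎

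## Appendix D. Asymptotic Properties

### D.1 Localization

**Lemma 15.** *Let $\varphi_{\theta,g}=\Psi(X,Z,D,\theta,g(X))$, where $\Psi$ is bounded, uniformly Lipschitz in its last two arguments, and zero at $(\theta_0,0)$. Suppose that $\mathcal H$ has an $s$-cover of size $J$. For $t\ge1$, with probability at least $1-e^{-t}$,*

$$\Big|\sum(\varphi_{\theta,g}-\mathbb E\varphi_{\theta,g})\Big|\le C\big\{\sqrt{s(t+\log J)}+t+\log J\big\}$$

*for all $g\in\mathcal H$ and $|\theta-\theta_0|^2\le\min(1,s/n)$.*

*Proof.* The subclass with $g\le G_j$ has envelope $C(G_j+\sqrt{s/n})$. Its uniform covering numbers relative to this envelope are polynomial, so its expected supremum is at most $C\sqrt s$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By Talagrand's inequality (Bousquet, 2002), the supremum exceeds twice its mean by more than $C(\sqrt{st'}+t')$ with probability at most $e^{-t'}$. Take $t'=t+\log J$ and sum over $j$. ∎

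Call $(\theta,g)$ *competitive* if $\ell(\theta,g)\ge-1$. All the estimators considered here are competitive. Put $s(\theta,g)=n|\theta-\theta_0|^2+n\|g\|^2$.

**Lemma 16.** *Suppose that Assumptions 1 and 2 hold, and let $t\ge1$. With probability at least $1-Ce^{-t}-o(1)$, every competitive pair satisfies*

$$\ell(\theta,g)\le C\mathcal E,\qquad s(\theta,g)\le C\mathcal E,\qquad m(g)\le C\sqrt{n\mathcal E/\Gamma(g)}+C\mathcal E,$$

*where $\mathcal E=t+S_n+\log\Gamma(g)$. Under Assumption 5, these bounds also hold with $\mathcal E=t+S_n+L$.*

*Proof.* Each softmax coordinate has the form $1/(1+\sum_{j=1}^3e^{l_j})$ with $l_j$ affine, and it is 1-Lipschitz in each $\operatorname{expit}(l_j)$. The summands on the right of (2) therefore obey a uniform law of large numbers over the whole parameter space. Hence $\|f_{\theta,g}\|=o_P(1)$ uniformly over competitive pairs. By Lemma 12(i), whp all these pairs satisfy $|\theta-\theta_0|\le1$ and $n\|f_{\theta,g}\|^2\asymp s(\theta,g)$.

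For all $j,k\ge1$, apply Lemmas 13 and 15 with $s=2^j$, $\Gamma=2^k$ and confidence parameter $t+j+k$. By (2), with $s=s(\theta,g)$,

$$\ell(\theta,g)\le C\sqrt{sS_n}-cs+C\{\sqrt{(1+s)t'}+t'\},\qquad t'=t+\log\Gamma(g)+\log(2+s).$$

The right side is at most $C\mathcal E-cs/2$, which gives the first two bounds. The same argument with $\varphi=g$ gives $m(g)\le n\mathbb Eg+C\mathcal E$, and Lemma 13 gives the third bound.

Under Assumption 5, use instead the cover of Lemma 14(ii), with confidence parameter $t+j$. ∎

The second bound also shows that the maximizer $\tilde\theta$ exists whp.

### D.2 From the gate to the CACE

Let $\widehat\Delta(\theta,g)$ be the plug-in estimate built from the gate $(\theta,g)$. Put $\chi=\lambda_0(\delta-\Delta_0)/\mathbb E\lambda_0$.

**Lemma 17.** *Under Assumptions 1–3, $\widehat\Delta(\theta_0,0)=\Delta_0+O_P(n^{-1/2})$ and*

$$\Delta_{\tau,b}=\Delta_0-\tau\,\mathbb E[\lambda_0e^{b^TU}\chi]+O(\tau^2).$$

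*There is a vector $\dot\Delta$, not depending on $\tau_n$ or $b$, with the following property. For random $\theta,\theta'\to\theta_0$ and random $g$ with $m(g)=o_P(n)$,*

$$\widehat\Delta(\theta,g)-\widehat\Delta(\theta',0)=\dot\Delta^T(\theta-\theta')-\frac1n\sum w_{\theta,g}\chi+o_P(1)\Big\{|\theta-\theta'|+\frac{m(g)}n\Big\}.\tag{6}$$

*Moreover, $\widehat\Delta_{PI}-\widehat\Delta_{PI,MO}=O_P\{(1+\hat m)/n\}$.*

*Proof.* Step 2 does not involve $g$. Its average log-likelihood converges uniformly on compact sets, together with two derivatives. At $\theta_0$, the limit has a unique nondegenerate maximum. By the implicit function theorem, whp $\hat\zeta(\theta)$ is unique and $C^1$ on a fixed ball around $\theta_0$, and it converges uniformly there together with its derivative. The same holds for $\widehat\Delta(\theta,0)$. Let $\dot\Delta$ be the limiting gradient at $\theta_0$.

Model (1) is correct for every $\tau$, so $\hat\zeta(\theta_0)-\zeta_0=O_P(n^{-1/2})$. This gives the first claim. Since $\rho_c=\lambda_\theta(1-w_{\theta,g})$,

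$$\widehat\Delta(\theta,g)-\widehat\Delta(\theta,0)=-\frac{\sum w_{\theta,g}\lambda_\theta\{\hat\delta-\widehat\Delta(\theta,0)\}}{\sum\lambda_\theta(1-w_{\theta,g})}.$$

This identity gives (6), and its population version gives the expansion of $\Delta_{\tau,b}$.

By Lemma 16, $\hat\theta,\tilde\theta\to\theta_0$ and $m(\hat g)=o_P(n)$. By Lemma 12(iii), whp the Hessian of $-\ell(\cdot,0)$ has eigenvalues at least $cn$ near $\theta_0$. Since $\ell(\hat\theta,\hat g)\ge\ell(\tilde\theta,\hat g)-1/n$, inequality (3) yields

$$cn|\hat\theta-\tilde\theta|^2\le\ell(\tilde\theta,0)-\ell(\hat\theta,0)\le C|\hat\theta-\tilde\theta|\,m(\hat g)+1/n.$$

Also $m(\hat g)\le C\hat m$. Hence $|\hat\theta-\tilde\theta|\le C(1+\hat m)/n$, and (6) gives the last claim. ∎

### D.3 Steep gates

Call $g$ *steep* if $\Gamma(g)>L^4$, and *flat* otherwise.

**Lemma 18.** *Suppose that Assumptions 1 and 5 hold.*

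*(i) If $\mathcal H$ has an $O(L)$-cover of size $J\le e^{2L}$, then whp $\sup_{\mathcal H}W^*\le\log J+C\log L$.*

*(ii) Whp some steep $g$ with $n\|g\|^2\le CL$ satisfies $W^*(g)\ge L-C\log L$.*

*Proof.* (i) By Bernstein's inequality, whp $\sum_iG_j(X_i)^2\le CL$ for all $j$. Condition on the $(X_i,Z_i)$, and use the norm $|g|^2=\sum g(X_i)^2$. By the VC property, the gates below each $G_j$ have covering numbers at most $(C\sqrt L/\epsilon)^C$. So $\mathcal H$ splits into at most $JL^C$ cells of diameter at most $L^{-2}$, each lying below one $G_j$.

Let $W'(g)=\sum\log\{1+(1-1/L)y_g\}$. Concavity gives $W'\ge(1-1/L)W^*$. Since $\mathbb Ee^{W'(g)}=1$, Markov's inequality shows that whp $W'\le\log J+C\log L$ at a chosen point of every cell.

It remains to bound the oscillation within cells. The conditional mean of the $i$th summand has derivative at most $CLg(X_i)$ in absolute value, with respect to $g(X_i)$. So the conditional mean of $W'$ varies by at most $CL\cdot\sqrt L\cdot L^{-2}=o(1)$ in a cell.

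The centered part is $\sum_i(D_i-r_i^*)a_i(g(X_i))$, where each $a_i$ is $CL$-Lipschitz. Its increments are sub-Gaussian with scale $CL|g-g'|$. By Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), its oscillation in a cell is at most $CL^{-1}(\sqrt{\log L}+\sqrt L)=o(1)$, except with probability $2e^{-3L}$. A union bound over cells proves (i).

(ii) Keep the indices with $L^6/n\le\omega_j\le L^{-4d-1}$. By disjointness, at most $CL^{4d+1}$ indices violate the upper bound. Lemma 14(i) and $R(n/L^6)\ge R(n)/L^6$ show that the number $J$ of indices kept is at least $e^L/L^7$.

Let $h_j$ match $x_j$. By (G1), $|\nabla h_j|\ge c\,\omega_j^{-1/d}>L^4$. For $g=\operatorname{expit}(a-h_j)$ with $a\le0$, (G1) also gives $\mathbb Ey_g^2\asymp\|g\|^2\asymp e^{2a}\omega_j$.

Let $\mu=L-C_1\log L$, with $C_1$ chosen below. By continuity, there is $a_j<0$ such that the steep gate $g_j=\operatorname{expit}(a_j-h_j)$ and $y_j=y_{g_j}$ satisfy

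$$n\mathbb Ey_j^2=2\mu,\qquad|y_j|\le C\sqrt{L/n}\,\phi_j\le CL^{-5/2}.$$

By Lemma 14(iii), for each $j$ all but $L^C$ indices $k$ satisfy $n\mathbb E|y_jy_k|\le C/L$. Call such pairs *distant*.

Write $W_j=W^*(g_j)$ and $\Xi_j=e^{W_j}\mathbf 1\{\mu\le W_j\le\mu+1\}$. Tilt the law of each observation by $1+y_j$. Taylor expansion shows that $W_j$ then has mean $\mu+o(1)$ and variance $2\mu+o(1)$. For a distant pair, tilt instead by $(1+y_j)(1+y_k)/(1+\mathbb Ey_jy_k)$. Both $W_j$ and $W_k$ then have these moments, and their covariance is $o(1)$.

The summands are $O(L^{-5/2})$, so the Berry–Esseen error for intervals and rectangles is $O(L^{-3})$ (Bentkus, 2003). Also $(1+\mathbb Ey_jy_k)^n\to1$. With $p=(4\pi\mu)^{-1/2}$, it follows that, uniformly,

$$\mathbb E\Xi_j\sim p,\qquad\mathbb E\Xi_j\Xi_k\sim p^2\quad\text{for distant pairs}.$$

For every other pair, $\mathbb E\Xi_j\Xi_k\le e^{\mu+1}\mathbb E\Xi_j$. Therefore

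$$\frac{\operatorname{Var}\sum_j\Xi_j}{(\mathbb E\sum_j\Xi_j)^2}\le o(1)+\frac{L^Ce^\mu}{Jp},$$

which tends to zero when $C_1$ is large. So whp some $\Xi_j$ is positive, and $W_j\ge\mu$. ∎

### D.4 Gates with moderate slopes

**Lemma 19.** *Suppose that Assumptions 1–3 and 5 hold, $S_n\to\infty$ and $2+|b|\le\Gamma_n\le S_n^5$. Then*

$$\sup_{\theta,\ \Gamma(g)\le\Gamma_n}\ell(\theta,g)-\ell(\tilde\theta,0)=\tfrac12S_n\{I_b+o_P(1)\},\qquad\frac{\tilde\theta-\theta_0}{\tau_n}\xrightarrow{P}I^{-1}\langle\dot r,\sigma_b\rangle.$$

*Any pair in this class whose log-likelihood is within 1 of the supremum satisfies*

$$\frac{\sum w_{\theta,g}}{n\,\mathbb E\rho_d}\xrightarrow{P}1,\qquad\widehat\Delta(\theta,g)-\Delta_{\tau_n,b}=o_P(\tau_n).$$

*Proof.* By Lemma 16 with $t=S_n$, we may restrict attention to $s(\theta,g)\le CS_n$. By (5) and (G1), $\sup_Kg\le C\Gamma_n^{d/2}\|g\|$. So $f=f_{\theta,g}$ tends to zero uniformly on this set, and

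$$\mathbb E\ell(\theta,g)=n\tau_n\langle f,\sigma_b\rangle-\tfrac n2\|f\|^2+o(S_n).$$

Lemmas 13 and 15 bound $\ell-\mathbb E\ell$ uniformly by $O_P(\sqrt{S_n\log S_n})$. Thus, uniformly,

$$\ell(\theta,g)=\tfrac12S_n\big\{\|\sigma_b\|^2-\|f/\tau_n-\sigma_b\|^2+o_P(1)\big\}.$$

The true pair belongs to the class, so near-maximizers satisfy $f/\tau_n\to\sigma_b$. Under the restriction $g=0$, the maximizer asymptotically projects $\sigma_b$ on the span of $\dot r$. This proves the first display.

For a near-maximizer, Lemma 12(ii) gives $\theta-\theta_0=o_P(\tau_n)$ and $w_{\theta,g}/\tau_n\to\lambda_0e^{b^Tu}$ in norm. By Lemma 15, the sample means of $w_{\theta,g}$ and $w_{\theta,g}\chi$ are within $o_P(\tau_n)$ of their population means. The remaining claims follow from Lemma 17. ∎

## Appendix E. Proofs of the Main Results

### E.1 Proof of Theorem 4

We first show divergence, following Hartigan (1985). Let $b=(t,0,\dots,0)$ with $t\to\infty$. The square of $\sigma_b/\|\sigma_b\|$ concentrates near the essential supremum of $U_1$, on sets of vanishing probability. These unit vectors therefore tend weakly to zero. For every $k$, we can choose $b_1,\dots,b_k$ whose normalized scores have pairwise inner products at most $1/2$.

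Evaluate $\ell$ at $\theta_0$ and $F=e^{b_j^Tu}/(\sqrt n\|\sigma_{b_j}\|)$. These $k$ values converge jointly to $\mathcal Z_j-1/2$, where the $\mathcal Z_j$ are jointly normal and standardized, with correlations at most $1/2$. By Slepian's inequality, their maximum diverges in probability as $k\to\infty$. Since $\ell(\tilde\theta,0)=O_P(1)$ by Lemma 16, we obtain $\Lambda_n\to\infty$.

Let $\hat\Gamma=\Gamma(\hat g)$. The first bound in Lemma 16 gives $\Lambda_n\le O_P(1)+C\log\hat\Gamma$, so $\hat\Gamma\to\infty$ in probability. Since $\hat\Gamma\le n+2$, the third bound gives

$$\hat m\le m(\hat g)=O_P\Big(\sqrt{n\log\hat\Gamma/\hat\Gamma}+\log n\Big)=o_P(\sqrt n).$$

Lemma 17 now gives the equivalence of the two estimators. Finally, $\widehat\Delta_{PI,MO}$ is a consistent, smooth two-step M-estimator whose information matrices are nonsingular by Lemma 12(iii) and Assumption 3. It is therefore asymptotically normal. ∎

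### E.2 Proof of Theorem 7

*The number of records.* Let $i_x$ be the first $i$ such that $x\in\operatorname{conv}(X_1,\dots,X_i)$. The John ellipsoid of $x+B_x$ splits into $2^d$ orthants, each of volume at least $c\,\omega(x)$. Once each orthant contains a sample point, $x$ is in the hull. Hence $P(i_x>i)\le2^de^{-ci\omega(x)}$, and

$$\mathbb EH_n=\int\mathbb E\min(n,i_x)\,dP_X(x)\le CR(n).$$

Conversely, $x$ cannot enter the hull before its Bárány–Larman cap contains a sample point. So $P\{i_x\le\epsilon/\omega(x)\}\le C\epsilon$ for $0<\epsilon<1$. By Markov's inequality, with probability at least $1-2C\epsilon$ the points with $i_x>\epsilon/\omega(x)$ carry at least half of the integral $R(n)$. On this event,

$$\bar H_n:=\int\min(n,i_x)\,dP_X(x)\ge c\epsilon R(n).$$

The process $H_n-\bar H_n$ is a martingale with variance at most $\mathbb EH_n\le CR(n)$. Since $R(n)\to\infty$, we conclude that $\log H_n=L+O_P(1)$.

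*The gain from steep gates.* For later use, we allow $S_n=O(L)$. By Lemma 16, whp all competitive pairs satisfy $s(\theta,g)\le CL$. By Lemmas 13, 14(ii) and 15, whp every steep $g$ with $n\|g\|^2\le CL$ satisfies

$$m(g)\le n\mathbb Eg+CL\le C\sqrt n\,L^{-3/2}.\tag{7}$$

For such $g$ and $n|\theta-\theta_0|^2\le CL$, inequality (3) gives

$$\ell(\theta,g)=\ell(\theta,0)+W^*(g)+O(1/L).\tag{8}$$

Lemma 18(i), with the cover of Lemma 14(ii), bounds the right side from above. Lemma 18(ii), with $\theta=\tilde\theta$, bounds its supremum from below. Thus whp

$$\sup_{\theta,\ g\text{ steep}}\ell(\theta,g)-\ell(\tilde\theta,0)=L+O(\log L).\tag{9}$$

*The gain from flat gates.* Under $P_0$, Lemma 16 with $t=\log L$ shows that whp $\ell(\theta,g)\le C\log L$ for all flat $g$. Since $\ell(\tilde\theta,0)\ge0$, the theorem follows from (9). ∎

### E.3 Proof of Lemma 8

Lemmas 17 and 19 give the expansion with

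$$\beta(b)=\dot\Delta^TI^{-1}\langle\dot r,\sigma_b\rangle+\mathbb E[\lambda_0e^{b^TX}\chi]=\mathbb E[e^{b^TX}\lambda_0\psi],$$

where $\psi=\dot\Delta^TI^{-1}\mathbb E(\dot r/r_0\mid X)+\chi$. This Laplace transform is real analytic. Its zero set is null unless $\psi=0$ almost everywhere on $K$.

Suppose that $\eta$ is constant and $\psi=0$. For $z=0$ we have $\dot r/(r_0\lambda_0)=((1+N_0)\tilde x,-N_0\tilde x)$, and the case $z=1$ is symmetric. Both expressions are entire in $x$. Dividing $\psi=0$ by $\lambda_0$ shows that $\delta$ extends to an entire function.

If $\delta$ is not constant, restrict it to a line on which it varies. There it equals $\operatorname{expit}(a_1+b_1t)-\operatorname{expit}(a_2+b_2t)$, with, say, $b_1\ne0$. The first term has a pole at $(i\pi-a_1)/b_1$ with residue $1/b_1$. Cancelling it requires $b_2=b_1$ and $a_2=a_1$. Then $\delta$ vanishes on the line, a contradiction. ∎

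### E.4 Proof of Theorem 9

Here $S_n=2\kappa L/I_b$. Lemma 19, with $\Gamma_n=L^4$, shows that flat gates gain $\kappa L+o_P(L)$ over $\ell(\tilde\theta,0)$. By (9), steep gates gain $L+o_P(L)$. The law of $H_n$ does not depend on $\tau_n$, so $\Lambda_n/\log H_n\to\max(1,\kappa)$.

If $\kappa<1$, then whp $\hat g$ is steep, and (i) follows from (7) and Lemmas 17 and 8. If $\kappa>1$, then whp $\hat g$ is flat, and (ii) follows from Lemma 19. ∎

### E.5 Proof of Corollary 10

By Lemma 8, choose $b$ with $|b|\le M$ and $\beta(b)\ne0$. Both estimators depend only on $(X,Z,D,(1-D)Y)$. For these data, the likelihood ratio of $P_{\tau,b}$ to $P_0$ is that of step 1. It is locally asymptotically normal, so $P_{t/\sqrt n,b}$ is contiguous to $P_0$ for each fixed $t$.

Suppose that the difference of the estimators is $o_P(n^{-1/2})$ under $P_0$. By contiguity and a diagonal argument, it remains so under $\tau_n=t_n/\sqrt n$ for some $t_n\to\infty$ with $t_n^2\le\log n$. But Lemma 19, with $\Gamma_n=M+2$, and Lemma 8 show that it equals $-\tau_n\{\beta(b)+o_P(1)\}$. This is a contradiction. ∎

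### E.6 Proof of Corollary 11

As $\epsilon\to0$, the volume of $\{\omega\le\epsilon\}$ has order $\epsilon\log^{d-1}(1/\epsilon)$ for a polytope and order $\epsilon^{2/(d+1)}$ in the smooth case (Bárány and Larman, 1988). Since $R(t)=\int_0^t|\{\omega<1/s\}|\,ds$, we obtain $R(t)\asymp\log^dt$ and $R(t)\asymp t^{(d-1)/(d+1)}$ respectively. Theorem 7 gives both expansions of $\Lambda_n$.

In the smooth case, take the cover of Lemma 14(ii) with $s=CL$. At most $Ce^LL^{-C_2(d-1)/(d+1)}$ of its members have $\omega_j\ge L^{C_2}/n$. By Lemma 18(i), whp every gate below one of them satisfies

$$W^*(g)\le L+\Big(C-C_2\frac{d-1}{d+1}\Big)\log L,$$

where $C$ does not depend on $C_2$. On the other hand, (8) and (9) give $W^*(\hat g)\ge L-C\log L$. So for large $C_2$, whp $\hat g\le G_j$ for some $j$ with $\omega_j<L^{C_2}/n$. By (7),

$$\hat m\le n\mathbb EG_j+CL\le C\sqrt{nL\omega_j}+CL\le L^C.$$

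In the other direction, $\Lambda_n-1/n\le W_{\hat\theta}(\hat g)\le C\hat m$. Lemma 17 completes the proof. ∎
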